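\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{Second-Order Energy Cost of Measurement and Erasure with a Finite Bath and a Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading finite-size correction to the minimal work of a measurement-and-erasure cycle. A fixed finite-dimensional state is to be measured with prescribed outcome probabilities and post-measurement states, using a bath of dimension $d$ and a reusable memory of dimension $d^{r+o(1)}$, with error at most $(\ln d)^{-A}$ for a fixed $A>2$. As $d\to\infty$, the optimal work over all Hamiltonians and unitary protocols is $k_{\rm B}T[I+(C_r+o(1))/\ln^2 d]$, where $I$ is the information gain. The coefficient $C_r$ is given by a variational formula and depends on how the gain is distributed over the outcomes. For $I>0$ it approaches the Reeb--Wolf value $2I^2$ with growing $r$ in one of three ways: as $r^{-4}$ if all outcomes have the same gain, exponentially with an explicit rate if the gains are positive and unequal, and exactly at a finite $r$ if some gain is zero or negative.
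\end{abstract}

\maketitle

How much work a device must spend to acquire information and then forget it is a central question of thermodynamics~\cite{Szilard,Landauer,Bennett}. Sagawa and Ueda~\cite{SU} showed that this cost can be shifted between measurement and erasure, while the sum obeys
\begin{equation}
W_{\rm meas}+W_{\rm eras}\geq k_{\rm B}TI .
\label{SU}
\end{equation}
Their quantum proof makes an assumption about the measurement, which can be dropped if $I$ is taken to be the Groenewold--Ozawa information gain~\cite{GO,ANR,Minagawa}. A finite device pays more. Reeb and Wolf~\cite{RW} proved that depositing an entropy $I\geq0$ in a bath of dimension $d$ produces heat of at least $k_{\rm B}T[I+2I^2/(\ln^2(d-1)+4)]$. Lipka-Bartosik and Perarnau-Llobet~\cite{LP} constructed a bath that erases one bit with the same scaling and a coefficient $\pi^2$ times larger. A measuring device, however, has two resources that this comparison leaves out: it can correlate its outcome with the energy of the bath, and it can use its own memory as a catalyst. In this Letter we find the exact term of order $1/\ln^2d$ in (\ref{SU}) when both are exploited, for any fixed finite-dimensional state and any prescribed outcome probabilities and post-measurement states. We then determine how large the memory must be to approach or attain the Reeb--Wolf coefficient.

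We consider a finite-dimensional system S in a state $\rho$, a memory M of dimension at most $m$, and a bath B of dimension at most $d$. As in Ref.~\cite{SU}, the memory space is a direct sum $\bigoplus_{k=0}^{N-1}\mathbf H_k$, with projectors $P_k$ and a block-diagonal Hamiltonian $H^{\rm M}$. Initially M is in the canonical state $\sigma$ of the standard subspace $\mathbf H_0$, and B is in the canonical state $\gamma$ of its Hamiltonian $H^{\rm B}$, both at $\beta=1/k_{\rm B}T$. We write $\tau=\sigma\otimes\gamma$.

The measurement consists of a unitary $U$ on SMB followed by the projections $P_k$. The erasure is a unitary $V$ on MB. For outcome $k$ the unnormalized final state is
\begin{equation}
\omega_k=VP_kU(\rho\otimes\tau)U^\dagger P_kV^\dagger ,
\end{equation}
and the total work is the energy gained by M and B,
\begin{equation}
W=W_{\rm meas}+W_{\rm eras}
=\sum_k{\rm tr}[\omega_k(H^{\rm M}+H^{\rm B})]-{\rm tr}[\tau(H^{\rm M}+H^{\rm B})].
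\end{equation}
The same bath is available in both steps. A device with a separate bath for each step is a special case, with $d$ the product of the two dimensions.

The task is specified by outcome probabilities $p_k>0$ and post-measurement states $\rho_k$. We say that a cycle performs it with error $\epsilon$ if M ends in $\mathbf H_0$ with certainty and
\begin{equation}
\sum_k\|{\rm tr}_{\rm MB}\,\omega_k-p_k\rho_k\|_1\leq\epsilon,\qquad
\Big\|\sum_k{\rm tr}_{\rm SB}\,\omega_k-\sigma\Big\|_1\leq\epsilon .
\label{error}
\end{equation}
Some error must be allowed, because a finite bath at positive temperature cannot lower the rank of a state~\cite{RW}. Let $W_{\min}(d,m,\epsilon)$ be the infimum of $W$ over all $H^{\rm M}$, $H^{\rm B}$, $U$ and $V$ that perform the task. With $S$ the von Neumann entropy, we define the gain of outcome $k$ and its average by
\begin{equation}
i_k=S(\rho)-S(\rho_k),\qquad I=\sum_kp_ki_k .
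\end{equation}
For efficient quantum measurements, and for classical measurements without back-action, $I$ is the mutual information used in Ref.~\cite{SU}.

Our first main result is the following. Fix $\rho$, $\{p_k,\rho_k\}$, $A>2$ and $r\in[0,\infty)$. Put $L=\ln d$, and let $d\to\infty$ with $m\geq N$ and $(\ln m)/L\to r$. Then
\begin{equation}
\beta W_{\min}(d,m,L^{-A})=I+\frac{C_r+o(1)}{L^2},
\label{main}
\end{equation}
where
\begin{equation}
C_r=\inf_{X,Y,K}\Gamma(X,Y,K),\qquad
\Gamma=\sup_{\varphi,\psi}\mathbb E\Big[i_K\varphi'(X+Y)-\tfrac12\big(\varphi(X+Y)-\psi(Y)\big)^2\Big].
\label{C}
\end{equation}
Here $\varphi$ and $\psi$ range over smooth real functions. The random variables $X\in[0,1]$ and $Y\in[0,r]$ are independent of each other. The outcome $K$ has distribution $\{p_k\}$ and may depend on both.

Physically, $LX$ and $LY$ are the surprisals (minus the logarithms of the level populations) of the bath and the memory. The multiplier $\varphi$ enforces unitarity, and $\psi$ enforces the reset of the memory. The lower bound in (\ref{main}) holds for every quantum instrument with the given $p_k$ and $\rho_k$. The matching cycle reproduces these data on the input $\rho$; its action on other inputs is not prescribed.

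Our second main result describes the coefficient. It is nonincreasing in $r$ and satisfies
\begin{equation}
2I^2\leq C_r\leq2\pi^2I^2 .
\label{range}
\end{equation}
For a memory of subpolynomial size,
\begin{equation}
C_0=\sup_\varphi\sum_kp_k\min_{0\leq x\leq1}\Big[i_k\varphi'(x)-\tfrac12\varphi(x)^2\Big].
\label{C0}
\end{equation}
Suppose that $I\neq0$. Then $C_0=2\pi^2I^2$, the coefficient of the protocol of Ref.~\cite{LP}, if and only if all gains are equal. The effect of a large memory is governed by the single number $\mu=\min_k(i_k/I)\leq1$. As $r\to\infty$,
\begin{equation}
C_r-2I^2=
\begin{cases}
\Theta(r^{-4}) & \text{if }\mu=1,\\
\exp[-(\theta+o(1))r] & \text{if }0<\mu<1,\\
0\ \text{ for all sufficiently large }r & \text{if }\mu\leq0,
\end{cases}
\label{three}
\end{equation}
where $\theta$ is the positive root of $\tanh\theta=\mu\theta$. Moreover, $C_r>2I^2$ at every finite $r$ when $\mu>0$. For $I>0$, a memory of size polynomial in $d$ can therefore attain the Reeb--Wolf coefficient exactly when some outcome fails to lower the entropy of S. All proofs are given below.

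These results also sharpen the balance for Maxwell's demon. Feedback on S, performed with a reservoir of its own, extracts at most $-\Delta F^{\rm S}+k_{\rm B}TI$, where $F^{\rm S}$ is the nonequilibrium free energy~\cite{Minagawa}. By (\ref{main}), the net yield of the demon falls short of $-\Delta F^{\rm S}$ by at least $k_{\rm B}T(C_r-o(1))/L^2$. Two demons that gain the same $I$ can thus have different optimal yields.

As an illustration, let S be a uniformly random string of bits. The device reads the first $j$ bits, where $j$ is random and independent of the string, and records $j$ together with the bits. The gain is then $j\ln2$. For this family the optimum (\ref{main}) is attained by a cycle that reads the string without altering it, up to an error smaller than any power of $1/L$.

A device that always reads one bit has $\mu=1$, and its coefficient decreases from $2\pi^2I^2$ toward $2I^2$ by a power law. One that reads one or two bits with equal probability has $\mu=2/3$, and the approach is exponential with $\theta\approx1.29$. Finally, let the device gain $i_*$ with probability $p_*$ and nothing otherwise. Then
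\begin{equation}
C_0=8i_*^2\sup_{0\leq\vartheta<\pi/2}\vartheta^2\big[p_*-(1-p_*)\tan^2\vartheta\big].
\label{herald}
\end{equation}
The ratio $C_0/I^2$ runs from $2$ as $p_*\to0$ to $2\pi^2\approx19.7$ at $p_*=1$, and is about $3.07$ at $p_*=1/2$. For $p_*\leq1/2$ we have $C_r=2I^2$ for all $r\geq1$, so a memory as large as the bath is enough.

We now prove the lower bound in (\ref{main}). The starting point is the pair of forward and backward distributions familiar from fluctuation theorems~\cite{FWU}. Let $|s\rangle$ be an eigenbasis of $\rho$, with eigenvalues $\rho(s)$. Let $|s'_k\rangle$ be an eigenbasis of $\rho_k$, and let $\tilde\rho_k(s')$ be the corresponding eigenvalues of $\tilde\rho_k=(1-L^{-3})\rho_k+L^{-3}\openone/\dim{\rm S}$. Let $|e\rangle$ be a product energy basis of MB, with populations $\tau(e)$. For arbitrary $(s,e,k,s')$, and for $e'$ with its memory part in $\mathbf H_0$, define
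\begin{equation}
\mathcal T=|\langle s'_k,e'|VP_kU|s,e\rangle|^2,\quad
a=\rho(s)\tau(e),\quad b=\tilde\rho_k(s')\tau(e'),\quad
\mathsf P=a\mathcal T,\quad \mathsf Q=b\mathcal T .
\end{equation}
Since M ends in $\mathbf H_0$, $\mathsf P$ is a probability distribution whose $(s,e)$ marginal is $a$. Summing $\mathsf Q$ over $(s,e)$ gives
\begin{equation}
\mathsf Q(k,s',e')=\tau(e')\,\langle e'|VP_kV^\dagger|e'\rangle\,\tilde\rho_k(s').
\label{Q}
\end{equation}
Hence $\mathsf Q$ is normalized as well. Under $\mathsf Q$, the level $e'$ has distribution $\tau$, and $s'$ has distribution $\tilde\rho_k$ given $(k,e')$.

Because $\tau$ is canonical on its support, $\beta W=-\sum_k{\rm tr}[\omega_k\ln\tau]-S(\tau)$. Using (\ref{error}) and $\|\ln\tilde\rho_k\|=O(\ln L)$, we obtain for the relative entropy
\begin{equation}
D(\mathsf P\|\mathsf Q)=\beta W-S(\rho)-\sum_k{\rm tr}[\omega_k\ln\tilde\rho_k]=\beta W-I+o(L^{-2}).
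\label{D}
\end{equation}

Take a sequence of cycles along which $L^2D(\mathsf P\|\mathsf Q)$ converges to a finite limit; if there is none, nothing needs to be proved. By Pinsker's inequality, $\mathsf Q(k)\to p_k$. Let $LX_L$ and $LY_L$ be the surprisals of the bath and memory parts of $e'$, and put $Z_L=X_L+Y_L$. Under $\mathsf Q$, the variables $X_L$ and $Y_L$ are independent and nonnegative. The surprisal of a distribution on at most $d$ points exceeds $\ln d+t$ with probability at most $e^{-t}$, and likewise for $m$. Along a subsequence, therefore, $(X_L,Y_L,k)$ converges in law to a triple $(X,Y,K)$ admitted in (\ref{C}).

Fix smooth $\varphi$ and $\psi$, which we may take to have compact support. Put $\Phi(a)=L^{-1}\varphi(-L^{-1}\ln a)$ and $\Psi=L^{-1}\psi(Y_L)$. The level $e$ under $\mathsf P$ has the same law as $e'$ under $\mathsf Q$. The surprisals $-\ln\rho(s)$ and $-\ln\tilde\rho_k(s')$ have bounded second moments under $\mathsf P$ and $\mathsf Q$, respectively. Expanding $\Phi$ to first order in these surprisals and using (\ref{Q}), we find
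\begin{equation}
\mathbb E_{\mathsf P}\Phi(a)-\mathbb E_{\mathsf Q}\Phi(b)=L^{-2}\,\mathbb E_{\mathsf Q}[i_k\varphi'(Z_L)]+o(L^{-2}).
\label{shift}
\end{equation}
The reset condition in (\ref{error}) gives $\mathbb E_{\mathsf P}\Psi-\mathbb E_{\mathsf Q}\Psi=o(L^{-2})$.

Next write $a=be^\delta$ and $v=\Phi(b)-\Psi=O(L^{-1})$. We have $\Phi(a)-\Psi\leq v+\eta|\delta|$ with $\eta=L^{-2}\max|\varphi'|$. For $\kappa=1\pm\eta$,
\begin{equation}
\sup_\delta\,e^\delta(1+v-\kappa\delta)-1-v=\kappa(e^u-1-u),\qquad u=\frac{1+v}{\kappa}-1 .
\end{equation}
The right-hand side is $v^2/2+O(L^{-3})$. It follows that
\begin{equation}
a\ln\frac ab-a+b\geq a[\Phi(a)-\Psi]-b[\Phi(b)-\Psi]-b\big[\tfrac12v^2+O(L^{-3})\big]
\end{equation}
uniformly in $a\geq0$. We multiply by $\mathcal T$, sum over all indices, and insert (\ref{shift}). Since $Lv=\varphi(Z_L)-\psi(Y_L)+o(1)$ uniformly, the limit of $L^2D(\mathsf P\|\mathsf Q)$ is at least the expectation in (\ref{C}). Taking the supremum over $\varphi$ and $\psi$ and using (\ref{D}) proves the lower bound.

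For the upper bound we first bring a nearly optimal triple into a smooth form. We treat $r>0$. For $r=0$ one deletes the variable $y$, sets $J=0$ below, and takes $\mathbf H_0$ one-dimensional, with no jumps of the memory.

The functional $\Gamma$ is nonnegative, convex in the joint law, and invariant under translations of $X$ or $Y$. Multiplying both variables by $c$ multiplies it by $c^{-2}$. If $K$ is independent of $(X,Y)$ and $X$ has a density $f$ that is $C^1$ with compact support, integration by parts and completion of the square give
\begin{equation}
\Gamma\leq\tfrac12I^2\int f'^2/f .
\label{Fisher}
\end{equation}
The choice $f=2\sin^2\pi x$ on $[0,1]$ shows that $C_r\leq2\pi^2I^2$.

Fix $\zeta>0$ and start from a triple with $\Gamma<C_r+\zeta$. Contract $(X,Y)$ slightly toward the center of $[0,1]\times[0,r]$, so that this inequality persists. Then add small independent noises with smooth compactly supported densities to $X$ and $Y$. By convexity this does not increase $\Gamma$. Choose a rectangle $R=(x_0,x_1)\times(y_0,y_1)$ that contains the new support and whose closure lies in $(0,1)\times(0,r)$.

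Now replace each of $X$ and $Y$, independently and with a small probability, by a fresh variable. The fresh variable has a smooth positive density on the corresponding side of $R$, proportional to $e^{-1/t}$ at small distance $t$ from either end. Whenever a replacement occurs, draw $K$ afresh. By convexity and (\ref{Fisher}), we still have $\Gamma<C_r+\zeta$ if the replacement probability is small enough.

The resulting joint density has the form $F_k=q_k(x,y)F$, with $F=f(x)h(y)$. The $q_k$ are smooth and positive, and they equal $p_k$ outside a compact subset of $R$. We claim that there is a function $J\in C_c^\infty(R)$ with $\int J\,dx=0$ for every $y$ such that
\begin{equation}
\lambda=\frac{-\partial_x\sum_ki_kF_k+(\partial_x-\partial_y)J}{F}
\quad\text{satisfies}\quad
\tfrac12\int\lambda^2F<C_r+\zeta .
\label{lambda}
\end{equation}

To see this, work in $L^2(R,F)$ and put $\lambda_0=-F^{-1}\partial_x\sum_ki_kF_k$. Let $\mathcal G$ be the closure of the functions $\varphi(x+y)-\psi(y)$ with $\varphi$ and $\psi$ smooth. Integration by parts shows that $2\Gamma$ is the squared norm of the projection of $\lambda_0$ onto $\mathcal G$. Let
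\begin{equation}
\mathcal V=\{F^{-1}(\partial_x-\partial_y)\partial_x\chi:\ \chi\in C_c^\infty(R)\}.
\end{equation}
Any $g\perp\mathcal V$ solves $\partial_x(\partial_x-\partial_y)g=0$ in the sense of distributions. Since $R$ is convex, $g=\varphi(x+y)-\psi(y)$ almost everywhere, with measurable $\varphi$ and $\psi$. Truncating both functions at $\pm n$ gives functions $g_n\to g$ with $|g_n|\leq|g|$, and each $g_n$ lies in $\mathcal G$. Hence $\mathcal V^\perp\subset\mathcal G$, and the squared distance from $\lambda_0$ to $\mathcal V$ is at most $2\Gamma$. A suitable $J=\partial_x\chi$ then gives (\ref{lambda}).

We next construct the cycle. Energies are in units of $k_{\rm B}T$, and $O(L^{-\infty})$ denotes a quantity smaller than every power of $1/L$. Consider the grid points $x\in L^{-3}\mathbb Z$ and $y\in L^{-1}\mathbb Z$ that lie in the sides of $R$ at distance at least $L^{-1/8}$ from the ends. In this region the derivatives of $F_k$ of order $j$ are $O(L^{j/4}F)$, and $F_k\asymp F$. Thus $\lambda=O(L^{1/4})$ and $\partial_x\lambda=O(L^{1/2})$. The weight of $F$ within distance $3L^{-1/8}$ of the boundary is $O(L^{-\infty})$. By Poisson summation, the grid sums of $F_k$, of its derivatives, and of $J$ agree with the corresponding integrals up to $O(L^{-\infty})$.

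For each grid point $x$, give the bath a shell of $\lceil e^{Lx}f(x)L^{-3}\rceil$ levels of energy $Lx$. Add a spare shell of $\lceil e^{Lx_2}\rceil$ levels of energy $2L$, where $x_1<x_2<1$. For each grid point $y$, give $\mathbf H_0$ a shell of $\lceil e^{Ly}h(y)L^{-1}\rceil$ levels of energy $Ly$. Let every $\mathbf H_k$ be a copy of $\mathbf H_0$. For large $d$ the dimensions are at most $d$ and $m$, and both partition functions are $1+O(L^{-\infty})$. There are polynomially many shells, each exponentially large in $L$. Rounding any subdivision below to integers therefore costs only $O(L^{-\infty})$.

Call a triple consisting of $s$, a level of $\mathbf H_0$ and a bath level a microstate. We first assign a destination to each microstate that has $\rho(s)>0$ and is not in the spare shell. Fix an integer $n>2\max|J/F|$. Choose $\Theta\in C_c^\infty(y_0,y_1)$ with $0\leq\Theta\leq h/4$, and with $\Theta=h/4$ near the projection of the support of $J$. Define
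\begin{equation}
G_{\pm1}=f(x)\,\Theta\Big(y\pm\frac n{2L}\Big)\pm\frac{J(x,y)}{2n},\qquad G_0=F-G_1-G_{-1}.
\end{equation}
These functions are nonnegative for large $L$. Write $\alpha(s)=-\ln\rho(s)$ and $\alpha_k(s')=-\ln\rho_k(s')$, where $\rho_k(s')$ denotes an eigenvalue of $\rho_k$. For $\rho_k(s')>0$, define
\begin{equation}
\pi_{ks'}=q_k\rho_k(s')\Big[1-\frac{\alpha_k(s')-S(\rho_k)}{L}\,\frac{\partial_xF_k}{F_k}\Big].
\label{tilt}
\end{equation}
These numbers are positive for large $L$ and sum to one. Among the microstates with given $(s,x,y)$, assign a fraction $\pi_{ks'}G_t/F$ to the class $c=(k,s',y')$ with $y'=y+tn/L$, for $t=0,\pm1$.

This assignment has the required marginals. The probability of $(k,s')$ is $p_k\rho_k(s')+O(L^{-\infty})$, because $\partial_xF_k$ integrates to zero. Since $\int J\,dx=0$, the probability flux from shell $y$ to shell $y+n/L$ and the reverse flux both equal $L^{-1}\Theta(y+n/2L)+O(L^{-\infty})$. The weights of the memory shells are therefore preserved up to $O(L^{-\infty})$.

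It remains to choose the final levels. Give each assigned microstate the nominal position
\begin{equation}
\tilde x=x+\frac{\alpha(s)-\alpha_k(s')-tn}{L},
\quad\text{so that}\quad
\rho(s)e^{-L(x+y)}=\rho_k(s')e^{-L(\tilde x+y')}.
\label{nominal}
\end{equation}
The probability arriving in class $c$ is distributed over $\tilde x$ according to
\begin{align}
\nu_c(\tilde x)&=\sum_{s,t}\rho(s)\,(\pi_{ks'}G_t)\Big(\tilde x+\frac{\alpha_k(s')-\alpha(s)+tn}{L},\ y'-\frac{tn}{L}\Big)\nonumber\\
&=\rho_k(s')F_k\Big[1+\frac{\lambda_k}{L}+O(L^{-3/2})\Big],\qquad
\lambda_k=\frac{-i_k\partial_xF_k+(\partial_x-\partial_y)(q_kJ)}{F_k},
\label{nu}
\end{align}
with the second line evaluated at $(\tilde x,y')$. This is Taylor's formula, together with $\sum_tG_t=F$ and $\sum_ttnG_t=J+O(F/L)$. The bracket in (\ref{tilt}) cancels the first-order dependence on $\alpha_k(s')$. Note that $\sum_kq_k\lambda_k=\lambda$.

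For each memory shell $y'$ and bath shell $x'$, attach the label $k$ to a fraction $q_k[1+(\lambda_k-\lambda)/L]$ of the bath levels. In the spare shell use the fractions $p_k$. Every level $e'$ of $\mathbf H_0\otimes{\rm B}$ now has a label $k(e')$. The slots of class $c$ are the pairs $(s',e')$ with $e'$ in memory shell $y'$ and $k(e')=k$. Give such a slot the reference weight $b=\rho_k(s')\tau(e')$. These weights sum to one over all classes, and within class $c$ they are distributed over $x'$ according to
\begin{equation}
\nu_c^0=\rho_k(s')F_k\Big[1+\frac{\lambda_k-\lambda}{L}\Big].
\label{nu0}
\end{equation}

In each class, order the microstates by decreasing probability. Order the slots by increasing bath energy, running through the memory levels in a fixed order for each bath level. Match the two lists in order, as in the sorting unitary of Ref.~\cite{LP}. There are enough slots: the class receives $O(e^{Lx_1})$ microstates per level of memory shell $y'$, and $x_2>x_1$. The unassigned microstates have total probability $O(1/d)$; map them bijectively onto the unused pairs $(s',e')$.

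We have defined a bijection $(s,e)\mapsto(s',e')$. With $|k,e\rangle$ denoting the copy of $|e\rangle$ in $\mathbf H_k\otimes{\rm B}$, set
\begin{equation}
U|s\rangle|0,e\rangle=|s'_{k(e')}\rangle|k(e'),e'\rangle,\qquad
V|k,e'\rangle=|k-k(e')\ {\rm mod}\ N,\ e'\rangle ,
\end{equation}
and extend $U$ to a unitary. The memory ends in $\mathbf H_0$ with certainty. Each ${\rm tr}_{\rm MB}\,\omega_k$ is diagonal in the basis $|s'_k\rangle$, and the final memory state is diagonal in its energy basis.

Within a class, a decreasing sequence of probabilities is dealt cyclically to the levels of a memory shell. The totals received by any two levels thus differ by at most the first term, which is $O(e^{-L(x_0+y')})$. The shell has $O(e^{Ly'})$ levels and there are $O(L)$ classes, so the deviation from uniformity within shells is $O(Le^{-Lx_0})$ in trace norm. Together with the marginals computed above, this proves (\ref{error}) with error $O(L^{-\infty})$.

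To evaluate the work, let $\mathcal N_c(w)$ count the microstates of class $c$ with $\tilde x\leq w$, and let $\mathcal N_c^0(w)$ count its slots with $x'\leq w$. If $(w,y')$ is at distance at least $\frac32L^{-1/8}$ from the boundary, (\ref{nominal}) gives
\begin{equation}
\mathcal N_c(w)=\frac{e^{Ly'}}{L\rho_k(s')}\int^we^{Lx}\nu_c(x)\,dx\ \big[1+O(L^{-2})\big].
\end{equation}
The same formula holds for $\mathcal N^0_c$ with $\nu_c^0$. The error $O(L^{-2})$ comes from the mesh. The lower end of the grid contributes only $O(L^{-\infty})$ in relative terms.

Under the weight $e^{Lx}\nu_c^0$, the mean of $w-x$ is $O(1/L)$. From (\ref{nu}), (\ref{nu0}) and the derivative bounds, we therefore obtain
\begin{align}
\ln\frac{\mathcal N_c(w)}{\mathcal N^0_c(w)}&=\frac{\lambda(w,y')}{L}+O(L^{-3/2}),\\
\ln\frac{\mathcal N^0_c(w+\delta/L)}{\mathcal N^0_c(w)}&=\delta\,[1+O(L^{-3/4})]+O(L^{-2})\qquad(|\delta|\leq1).
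\end{align}
Call a slot interior if $(x',y')$ is at distance at least $2L^{-1/8}$ from the boundary. The matching preserves order, so every interior slot receives a microstate with
\begin{equation}
\delta\equiv L(x'-\tilde x)=\frac{\lambda(x',y')}{L}+O(L^{-3/2}).
\end{equation}
By (\ref{nominal}), this microstate has probability $be^\delta$. The same estimates show that every assigned microstate starting at distance at least $3L^{-1/8}$ from the boundary lands in an interior slot. Hence $\sum b$ and $\sum be^\delta$, taken over interior slots, are both $1-O(L^{-\infty})$.

The energy change of a microstate that lands in an interior slot is $\delta+\alpha(s)-\alpha_k(s')$, and all energies are $O(L)$. It follows that
\begin{equation}
\beta W-I=\sum b\,(\delta e^\delta-e^\delta+1)+O(L^{-\infty})=\frac1{2L^2}\Big[\int\lambda^2F+o(1)\Big].
\end{equation}
Since $\zeta$ in (\ref{lambda}) is arbitrary, this completes the proof of (\ref{main}).

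In the example of the bit string, $\Gamma$ depends on the outcome only through $j$. We may therefore take the recorded bits to be uniform and independent of $(X,Y)$ given $j$, a property that the smoothing preserves. Then $\sum_kq_k\rho_k=\rho$ at every $(x,y)$, and the bracket in (\ref{tilt}) equals one. Also, $\alpha(s)$ is constant. The assignment can thus be made with $s'=s$ without changing any count, which proves the claim that the string is left unaltered.

We now prove (\ref{range}), (\ref{C0}) and (\ref{herald}). Monotonicity in $r$ is immediate, and the upper bound in (\ref{range}) was shown above. The functions $\varphi(z)=4I(z-\frac12)$ and $\psi(y)=4Iy$ give $\Gamma\geq4I^2-8I^2\,\mathbb E(X-\frac12)^2\geq2I^2$.

For $r=0$, the constant $\psi(0)$ can be absorbed into $\varphi$. The expectation in (\ref{C}) is then concave in $\varphi$ and continuous in the $C^1$ norm. It is also affine and continuous on the compact convex set of admissible laws of $(X,K)$. The minimax theorem~\cite{Sion} allows the infimum and supremum to be interchanged, which gives (\ref{C0}).

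To derive (\ref{herald}), take $i_*>0$; the sign is immaterial, as $\varphi\to-\varphi$ shows. Only functions with $\min(i_*\varphi'-\varphi^2/2)>0$ can give a positive value in (\ref{C0}). Write this minimum as $8i_*^2\vartheta^2$ and substitute $\varphi=4i_*\vartheta\tan u$. Then $u'\geq2\vartheta$ on $[0,1]$. This forces $\vartheta<\pi/2$ and $\max|\varphi|\geq4i_*\vartheta\tan\vartheta$, with equality for $u=\vartheta(2x-1)$. Equation (\ref{herald}) follows, and its case $p_*=1$ gives $C_0=2\pi^2I^2$ for equal gains.

Suppose instead that the gains have variance $\Delta>0$ and that $I\neq0$. Take $f=2\sin^2\pi x$ and $q_k=p_k[1+t(i_k-I)g(x)]$, where $g\in C_c^\infty(0,1)$, $\int gf=0$ and $\int g\neq0$. As in (\ref{Fisher}),
\begin{equation}
C_0\leq\frac12\int\frac{\big[\big((I+t\Delta g)f\big)'\big]^2}{f}
=2\pi^2I^2+4\pi^2I\Delta\,t\int g+O(t^2).
\end{equation}
For a small $t$ of suitable sign, this is less than $2\pi^2I^2$.

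We finally prove (\ref{three}), beginning with the lower bounds. Dividing the gains and the test functions by $I$, we may assume $I=1$. We translate the variables so that $|X|\leq1/2$ and $|Y|\leq r/2$, and write $Z=X+Y$. Let $\mu>0$, and let $\xi$ be smooth with $\xi'\geq0$. For $t>0$, choose $\varphi(z)=4z+t\xi(z)$ and $\psi(y)=4y+t\bar\xi(y)$, where
\begin{equation}
\bar\xi(y)=\tfrac12\big[\xi(y+\tfrac12)+\xi(y-\tfrac12)\big]-\tfrac\mu4\big[\xi'(y+\tfrac12)-\xi'(y-\tfrac12)\big].
\end{equation}
Put $\Omega(x,y)=\mu\xi'(x+y)-4x[\xi(x+y)-\bar\xi(y)]$. Since $i_K\geq\mu$,
\begin{equation}
\Gamma\geq2+\mathbb E\Big[2(1-4X^2)+t\Omega(X,Y)-\tfrac12t^2\big(\xi(Z)-\bar\xi(Y)\big)^2\Big].
\end{equation}
Our choice of $\bar\xi$ makes $\Omega$ take the same value at $x=\pm1/2$, namely
\begin{equation}
\Omega_0(y)=\tfrac\mu2\big[\xi'(y+\tfrac12)+\xi'(y-\tfrac12)\big]-\big[\xi(y+\tfrac12)-\xi(y-\tfrac12)\big].
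\end{equation}
Let $B(y)=\max\xi'+\max|\xi''|$, with both maxima over $[y-\frac12,y+\frac12]$. Then $|\xi(x+y)-\bar\xi(y)|\leq B$ and $|\partial_x\Omega|\leq4B$. Also, $2(1-4x^2)\geq4(\frac12-|x|)$. Provided $tB\leq1$ on $|y|\leq r/2$, we conclude that
\begin{equation}
C_r\geq2+\min_{|y|\leq r/2}\big[t\Omega_0(y)-\tfrac12t^2B(y)^2\big].
\end{equation}

For $\mu=1$, take $\xi'=z^2$. Then $\Omega_0=1/6$ and $B\leq2(1+r)^2$, so $t=(1+r)^{-4}/24$ gives $C_r\geq2+(1+r)^{-4}/288$. For $0<\mu<1$, take $\xi'=\cosh2\vartheta z$ with any $\vartheta>\theta$. Then
\begin{equation}
\Omega_0=\Big(\mu\cosh\vartheta-\frac{\sinh\vartheta}{\vartheta}\Big)\cosh2\vartheta y
\end{equation}
has a positive prefactor, and $B=O(\cosh2\vartheta y)$. Taking $t$ to be a small constant times $e^{-\vartheta r}$ gives $C_r-2\geq{\rm const}\cdot e^{-\vartheta r}$ for all $r$, with a positive constant.

For the upper bounds, let $X=\pm1/2$ with equal probability and let $Y$ have density $h$. For a function $g$, write
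\begin{equation}
\mathsf Ag(z)=\tfrac12\big[g(z+\tfrac12)+g(z-\tfrac12)\big],\qquad
\mathsf Bg(z)=\int_{z-1/2}^{z+1/2}g .
\end{equation}
These two operators commute, and $Z$ has density $\mathsf Ah$. Suppose that $\int g=1$ and that $K$ can be chosen with $\mathbb E[i_K|Z]=G(Z)$, where $G=\mathsf Bg/\mathsf Ah$. With $u(y)=\varphi(y+\frac12)-\varphi(y-\frac12)$, the expectation in (\ref{C}) is at most $\int(gu-hu^2/8)$. Therefore
\begin{equation}
C_r\leq2\int g^2/h .
\label{gh}
\end{equation}

Such a $K$ exists whenever $\mu\leq G\leq\mu_+\equiv\max_ki_k$ and $G$ is constant outside an event of probability at most $\min_kp_k$. On that event, mix an outcome of least gain with one of greatest gain so as to produce the mean $G$. On its complement, distribute the remaining probability of each outcome independently of $Z$. The conditional mean there is correct because $\mathbb E\,G=1$.

For $\mu=1$, put $\ell=(r-1)/2$ and let $h_0\propto(1-y^2/\ell^2)_+^4$ be a probability density. Take $h=\mathsf Bh_0$ and $g=\mathsf Ah_0$, so that $G=1$. Where $t=\ell-|y|\geq1$, we have $h\asymp t^4\ell^{-5}$ and $|g-h|=O(t^2\ell^{-5})$. Thus $(g-h)^2/h=O(\ell^{-5})$. The same estimate holds on the two remaining edge intervals, where $g$ and $h$ vanish to fourth and fifth order. Hence $\int g^2/h=1+O(r^{-4})$.

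For $\mu<1$, choose $\eta>0$ with $e^{\eta/8}<\mu_+$. Given $\vartheta>0$, let $w$ be the even convex function that vanishes on $[-\ell,\ell]$, has $w''=\eta$ beyond $\ell$ until its slope reaches $2\vartheta$, and is linear thereafter. Start from $g=h\propto e^{-w}$. On any unit interval, $w$ lies below its chord by at most $\eta/8$, so
\begin{equation}
\frac{\tanh\vartheta}{\vartheta}\leq G\leq e^{\eta/8}.
\label{Gbounds}
\end{equation}
Moreover, $G=1$ on $|z|\leq\ell-1/2$, and the complementary event has probability $O(1/\ell)$. We fix $\ell$ so large that this probability is below $\frac12\min_kp_k$. It remains to confine $h$ to $|y|\leq r/2$.

If $\mu\leq0$, take $\vartheta=1$ and truncate both $g$ and $h$ at $|y|=r/2$, with $r$ large. At distance $t<1$ from an end of the support of $Z$, we have $G=1-e^{-2t}\in[0,1]$. Elsewhere (\ref{Gbounds}) still holds. Thus (\ref{gh}) applies with $g=h$ and gives $C_r=2$.

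In the example with two gains and $p_*\leq1/2$, one can instead take $g=h$ uniform on $[-\frac12,\frac12]$. Then $0\leq G\leq2$, and we let the gain be nonzero with conditional probability $p_*G$. This gives $C_1=2$.

If $0<\mu<1$, take any $\vartheta<\theta$, so that $G_*\equiv(\tanh\vartheta)/\vartheta>\mu$. In the exponential tails we can write
\begin{equation}
h=\mathsf Bh_0,\qquad g=G_*\mathsf Ah_0,\qquad h_0=\frac{\vartheta}{\sinh\vartheta}\,h .
\end{equation}
In the first two formulas, multiply $h_0$ by $\min\{1,((r-1)/2-|y|)_+\}$. This confines $h$ and $g$ to $|y|\leq r/2$. It leaves $G=G_*$ in the tails, because $\mathsf A$ and $\mathsf B$ commute.

The functions are changed only where $|y|\geq r/2-2$. The integrals of $g$, $h$ and $g^2/h$ over this region are $O(e^{-\vartheta r})$, since $g$ vanishes linearly and $h$ quadratically at the ends. Renormalizing $g$ and $h$ multiplies $G$ by $1+O(e^{-\vartheta r})$, so $G$ stays in $[\mu,\mu_+]$ for large $r$. Now (\ref{gh}) gives $C_r\leq2+O(e^{-\vartheta r})$. Letting $\vartheta\to\theta$ in the upper and lower bounds completes the proof of (\ref{three}).

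Since the work of Szilard, Landauer and Bennett, the cost of information has been expressed through an average entropy, and Ref.~\cite{SU} showed that the structure of the memory drops out of the bound on a full cycle. Corrections due to a finite bath were later obtained in terms of its dimension~\cite{RW} and its heat capacity~\cite{RAM}. It was also found that a catalyst, if allowed to become correlated, can enable otherwise forbidden transitions~\cite{Mueller} and reduce the heat of erasure~\cite{HU}. Equations (\ref{main}) and (\ref{three}) quantify this assistance for measurement: at the first order beyond (\ref{SU}), both the size of the memory and the distribution of the gain enter the cost. The results are asymptotic in $d$ and place no restriction on the Hamiltonians or on the duration of the cycle. Requiring a specified quantum instrument on all inputs can raise the cost further, already at leading order~\cite{ANR,BM}. A closed form for $C_r$ at general intermediate $r$ remains to be found.

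\end{document}
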